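\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\spn}{\operatorname{Span}}

\title{Controlling a Periodic Multiparticle System with Generic
Potential by One Small Force: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We return to the periodic chain of $n$ particles on the line, with a
nearest-neighbor potential $\Phi$ that is real analytic, bounded
below and tends to $+\infty$ at $+\infty$. Sarychev proved that a
force acting on one particle makes the chain globally controllable
if $\Phi$ is generic, in the sense that no translate of $\Phi''$ is
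even or odd.

We give a short self-contained proof. It switches between two
Hamiltonian flows with compact energy sublevel sets and shows that
the interior of an attainable set is nonempty and closed. Lie
extensions, the orbit theorem and the Rashevsky--Chow theorem are not
needed. Under the same assumptions, the proof shows that the force
can be kept below any prescribed positive bound, the transfer time
being unrestricted.
\end{abstract}

\section{Introduction}
\label{intro}

Let $n\ge 2$ particles $\mathcal P_1,\dots,\mathcal P_n$ of unit mass
move on the line, with positions $q_k$ and momenta $p_k$. Indices are
read modulo $n$, and $\mathcal P_k$ interacts only with
$\mathcal P_{k-1}$ and $\mathcal P_{k+1}$. The energy is
\[
H(q,p)=\frac12\sum_{k=1}^n p_k^2+\sum_{k=1}^n\Phi(r_k),
\qquad r_k=q_k-q_{k+1}.
\]
We assume throughout that
\begin{equation}\label{hyp}
\Phi:\R\to\R \text{ is real analytic},\qquad \inf\Phi>-\infty,\qquad
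\lim_{s\to+\infty}\Phi(s)=+\infty .
\end{equation}
Put $\phi=\Phi'$ and let a force $u(t)$ act on $\mathcal P_1$. The
equations of motion are
\begin{equation}\label{sys}
\dot q_k=p_k,\qquad
\dot p_k=\phi(r_{k-1})-\phi(r_k)+\delta_{k1}u(t),\qquad k=1,\dots,n.
\end{equation}
With $x=(q,p)\in\R^{2n}$ they read $\dot x=f(x)+u\,g(x)$, where
\begin{equation}\label{fg}
g=\partial_{p_1},\qquad
f=\sum_{k=1}^n p_k\,\partial_{q_k}+\sum_{k=1}^n\phi(r_k)\,D_k,\qquad
D_k=\partial_{p_{k+1}}-\partial_{p_k}.
\end{equation}

\begin{definition}
System (\ref{sys}) is \emph{globally controllable} if every state can
be steered to every state, in some positive time, by a bounded
measurable control. The potential $\Phi$ is \emph{generic} if there
is no $b\in\R$ for which $t\mapsto\Phi''(b+t)$ is an even or an odd
function.
\end{definition}

For instance, the Toda potential $\Phi(s)=e^{2s}$ is generic, since
its second derivative is positive and strictly increasing.

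The main theorem of Sarychev \cite[Section~3]{SarII} says that
\emph{for a generic potential satisfying (\ref{hyp}), system
(\ref{sys}) is globally controllable}. We prove it again, with an
arbitrarily small bound on the force (Theorem~\ref{main} in
Section~\ref{control}).

The proof in \cite{SarII}, the only earlier one we know of, begins by
establishing the bracket generating property of $\{f,g\}$ from the
orbit theorem and the nonperiodic case treated in \cite{SarI}. It
then uses recurrence of the free motion. This holds only on the
hyperplane $p_1+\dots+p_n=0$, which the control does not preserve.
Overcoming that obstacle takes Lie extensions, a second bracket
computation inside the hyperplane, the Rashevsky--Chow theorem, and
an approximation of impulses by large controls.

Our starting point is that the obstacle can be avoided. The
differences $r_k$ sum to zero, so a closed chain of bounded energy
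has bounded diameter. Hence \emph{tethering one particle confines the
whole chain}, and the control itself can serve as the tether. We
switch between two positions of its anchor. This gives two
Hamiltonian flows with compact energy sublevel sets in all of
$\R^{2n}$.

Two further shortcuts make the proof self-contained. In
Section~\ref{access} we compute brackets only along a submanifold of
maximal dimension inside an attainable set. Tangency to it can be
checked point by point, so a single induction around the chain
suffices, with no exceptional points and no orbit theorem. In
Section~\ref{control} conservation of volume shows that the interior
of an attainable set is closed, which makes the Rashevsky--Chow
theorem unnecessary. Apart from Liouville's theorem, we use only
basic facts on differential equations, submanifolds and analytic
functions.

Several ideas come from earlier work. Confinement by small potential
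feedbacks was used in \cite[Subsection~3.2]{SarI}, with two forces at
the ends of an open chain. The genericity condition and the
functional equation behind Lemma~\ref{span} are from
\cite[Subsection~2.1]{SarII}, and Lemma~\ref{compact} is a variant of
the compactness lemmas of these two papers. The maximal dimension
argument is Krener's \cite{Kr}. That recurrence and the bracket
condition imply controllability is due to Lobry \cite{Lo} and Bonnard
\cite{Bo}; see also \cite{AS}, and \cite{Ha} for a probabilistic
proof. Section~\ref{control} is a short direct version of that
principle. Passing brackets from a particle to its neighbors is
standard for oscillator networks \cite{CE,CEHR}. In particular, for
polynomial potentials, Cuneo and Eckmann \cite{CE} distinguish
neighbors by comparing second derivatives of the potentials up to
translation.

\section{Accessibility property of the single forced periodic system}
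\label{access}

\subsection{Two confining feedbacks}

Fix $\varepsilon>0$ and put $W(s)=\varepsilon\sqrt{1+s^2}$. The
derivative $W'$ is strictly increasing and $|W'|<\varepsilon$. For
$i=0,1$, the feedback $u=-W'(q_1-i)$ turns (\ref{sys}) into the
Hamiltonian system with vector field and Hamiltonian
\[
f_i=f-W'(q_1-i)\,g,\qquad H_i=H+W(q_1-i).
\]
Since $W'(q_1)\ne W'(q_1-1)$, we have
\begin{equation}\label{same}
\spn\{f_0(x),f_1(x)\}=\spn\{f(x),g(x)\}\qquad\text{for all }x\in\R^{2n}.
\end{equation}

\begin{lemma}\label{compact}
The sets $\{H_i\le c\}$, $c\in\R$, are compact.
\end{lemma}

\begin{proof}
Every term of $H_i$ is bounded below, so on the closed set
$\{H_i\le c\}$ every term is bounded above. Thus $p$ and $q_1$ are
bounded there, and by (\ref{hyp}) the $r_k$ are bounded above. As
$r_1+\dots+r_n=0$, they are also bounded below. Hence all the $q_k$
are bounded.
\end{proof}

Since $f_i$ conserves $H_i$, its flow $e^{tf_i}$ is therefore defined
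for all $t\in\R$. By Liouville's theorem this flow preserves Lebesgue
measure.

\subsection{Interior of attainable sets}

Define the forward and backward attainable sets of $x\in\R^{2n}$ by
\[
\A^{\pm}_x=\bigl\{e^{\pm t_lf_{i_l}}\circ\dots\circ e^{\pm t_1f_{i_1}}(x)
\ :\ l\ge1,\ t_j>0,\ i_j\in\{0,1\}\bigr\},
\]
with the same sign throughout. Then $z\in\A^-_y$ if and only if
$y\in\A^+_z$.

\begin{prop}\label{interior}
If $\Phi$ is generic, then $\A^+_x$ and $\A^-_x$ have nonempty
interior for every $x\in\R^{2n}$.
\end{prop}

We need two lemmas. The first is where genericity is used.

\begin{lemma}\label{span}
If $\Phi$ is generic, then for all $r,s\in\R$ the vectors
\[
\bigl(\phi^{(m)}(r),\,(-1)^m\phi^{(m)}(s)\bigr),\qquad m\ge1,
\]
span $\R^2$.
\end{lemma}

\begin{proof}
Suppose that $(\alpha,\beta)\ne(0,0)$ is orthogonal to all of them.
Then the analytic function
$t\mapsto\alpha\phi'(r+t)-\beta\phi'(s-t)$ has zero Taylor series at
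$0$, so it vanishes identically. For $h(t)=\Phi''(\frac{r+s}2+t)$
this means that $\alpha h(t)=\beta h(-t)$ for all $t$. Applying this
identity twice gives $\alpha^2h=\beta^2h$. Hence either $h\equiv0$ or
$\alpha=\pm\beta\neq0$. In both cases $h$ is even or odd, a
contradiction.
\end{proof}

Below, submanifolds are smooth, embedded, nonempty and without
boundary; they need not be closed.

\begin{lemma}\label{tangent}
If $\Phi$ is generic and $f,g$ are tangent to a submanifold
$N\subset\R^{2n}$ at all its points, then $\dim N=2n$.
\end{lemma}

\begin{proof}
The smooth vector fields on $\R^{2n}$ that are tangent to $N$ at all
its points form a Lie algebra $\mathcal T$, which contains $f$.
Suppose that $\partial_{p_k}\in\mathcal T$, as is the case for $k=1$.
Bracketing with a coordinate field differentiates coefficients, so by
(\ref{fg}) the algebra $\mathcal T$ contains
$[\partial_{p_k},f]=\partial_{q_k}$. It therefore contains the
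iterated brackets
\[
(\ad\partial_{q_k})^m f
=\phi^{(m)}(r_k)\,D_k+(-1)^m\phi^{(m)}(r_{k-1})\,D_{k-1},\qquad m\ge1,
\]
where $(\ad X)Y=[X,Y]$. By Lemma~\ref{span}, at each point of $N$ the
vector $D_k$ is a linear combination of the values of these fields.
So $D_k\in\mathcal T$, and
$\partial_{p_{k+1}}=\partial_{p_k}+D_k\in\mathcal T$. By induction,
$\mathcal T$ contains all $2n$ coordinate fields.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{interior}]
Among the submanifolds contained in $\A^+_x$, single points included,
choose one of largest dimension and call it $N$. Suppose that
$f_i(z)\notin T_zN$ for some $z\in N$ and some $i$. Then the map
$(t,y)\mapsto e^{tf_i}(y)$ on $\R\times N$ has injective differential
at $(0,z)$, so it embeds a neighborhood $(-\delta,\delta)\times N'$
of that point. The image of $(0,\delta)\times N'$ lies in $\A^+_x$
and has dimension $\dim N+1$, contrary to the choice of $N$.

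Thus $f_0$ and $f_1$ are tangent to $N$, and by (\ref{same}) so are
$f$ and $g$. By Lemma~\ref{tangent}, $N$ is open in $\R^{2n}$. For
$\A^-_x$, replace $f_i$ by $-f_i$.
\end{proof}

\section{Controllability of the periodic system by one small force}
\label{control}

\begin{thm}\label{main}
Let $\Phi$ be a generic potential satisfying (\ref{hyp}). Then system
(\ref{sys}) is globally controllable. Moreover, for every
$\varepsilon>0$, every state can be steered to every state in some
positive time by a piecewise smooth control with
$|u(t)|<\varepsilon$.
\end{thm}

\begin{rem}
The assumptions on $\Phi$, including the meaning of ``generic'', are
those of \cite{SarII}, where no bound is imposed on the force.
Genericity cannot simply be omitted
\cite[Subsection~2.2]{SarII}. For example, if $n=3$ and
$\Phi(s)=s^2/2$, then $\ddot r_2=-3r_2$ whatever the control.
\end{rem}

\subsection{Forward invariant open sets}

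\begin{lemma}\label{volume}
Let $P=e^{tf_i}$, and let $U\subset\R^{2n}$ be an open set with
$P(U)\subset U$. Then $P(\overline U)=\overline U$.
\end{lemma}

\begin{proof}
By Lemma~\ref{compact}, the open set $U_c=U\cap\{H_i<c\}$ has finite
measure. Its subset $P(U_c)$ has the same measure and is therefore
dense in it. As $c$ is arbitrary, $P(U)$ is dense in $U$. Since $P$
is a homeomorphism of $\R^{2n}$, we get
$P(\overline U)=\overline{P(U)}=\overline U$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Fix $x\in\R^{2n}$ and let $U$ be the interior of $\A^+_x$. It is
nonempty by Proposition~\ref{interior}. For $t>0$ and $i=0,1$, the
set $e^{tf_i}(U)$ is open and lies in $\A^+_x$, so
\begin{equation}\label{forward}
e^{tf_i}(U)\subset U .
\end{equation}
By Lemma~\ref{volume}, $\overline U$ is invariant under both flows in
both directions of time.

Let $y\in\overline U$. Then $\A^-_y\subset\overline U$. By
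Proposition~\ref{interior}, $\A^-_y$ contains a nonempty open set,
and a nonempty open subset of $\overline U$ meets $U$. Choose
$z\in\A^-_y\cap U$. Then $y\in\A^+_z$, and $\A^+_z\subset U$ by
(\ref{forward}). So $y\in U$.

Thus $U$ is nonempty, open and closed, whence $\A^+_x=\R^{2n}$. In
other words, every state is reached from $x$ in positive time along
finitely many arcs of trajectories of $f_0$ and $f_1$. Such a path is
the solution of (\ref{sys}) for the control equal to $-W'(q_1(t)-i)$
on the arcs of $f_i$. This control is piecewise smooth and satisfies
$|u(t)|<\varepsilon$. \qed

\begin{thebibliography}{9}

\bibitem{AS} Agrachev A.A., Sachkov Yu.L., \emph{Control Theory from
the Geometric Viewpoint}, Encyclopaedia of Mathematical Sciences 87,
Springer-Verlag, 2004.

\bibitem{Bo} Bonnard B., Contr\^olabilit\'e des syst\`emes non
lin\'eaires, C. R. Acad. Sci. Paris S\'er. I Math. 292 (1981),
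535--537.

\bibitem{CE} Cuneo N., Eckmann J.-P., Controlling general polynomial
networks, arXiv:1301.1235 (2013).

\bibitem{CEHR} Cuneo N., Eckmann J.-P., Hairer M., Rey-Bellet L.,
Non-equilibrium steady states for networks of oscillators,
arXiv:1712.09413 (2017).

\bibitem{Ha} Hairer M., A probabilistic argument for the
controllability of conservative systems, arXiv:math-ph/0506064
(2005).

\bibitem{Kr} Krener A.J., A generalization of Chow's theorem and the
bang-bang theorem to nonlinear control problems, SIAM J. Control 12
(1974), 43--52.

\bibitem{Lo} Lobry C., Controllability of nonlinear systems on
compact manifolds, SIAM J. Control 12 (1974), 1--4.

\bibitem{SarI} Sarychev A.V., Controlling multiparticle system on a
line. I, arXiv:0809.2365 (2008).

\bibitem{SarII} Sarychev A.V., Controlling multiparticle system on
the line, II -- periodic case, arXiv:0812.0997 (2008).

\end{thebibliography}
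\end{document}
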